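# Diffusion Policy Optimization with a Loose ELBO: Global Convergence under Compatible Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning for diffusion policies often replaces the log-likelihood by the ELBO, and the guarantee of DiPOD (Jiang et al., 2026) requires the two to stay close. We show that suitably preconditioned updates do not need this. When the sampler and the ELBO share a fixed decoding-order rule, the advantage of every action equals the derivative of its ELBO along the sampler's value function, however loose the bound is. A similar identity holds for smooth flow policies.

This leads to a single-loop algorithm that uses only final actions, advantage estimates and stochastic ELBO gradients. Assume smoothness, bounded second moments, feature coverage, and a bounded, Lipschitz, approximately compatible critic. Then the average return of the iterates reaches that of any covered comparator at rate $O(T^{-1/5})$, up to the approximation error. The bound involves the variational gap only at initialization.

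For tabular masked diffusion with exact expectations, we prove global convergence without approximation or coverage assumptions. In that setting, a second update handles adversarially changing decoders that reveal one token per step. Finally, we give a two-token problem that our method solves quickly, while regularized DiPOD needs exponential time for every nonnegative regularization schedule and the natural gradient of the exact likelihood never approaches the optimum.

## 1 Introduction

The likelihood of a diffusion policy sums over all denoising paths, so policy-gradient methods cannot evaluate it. Variational methods such as FPO (McAllister et al., 2025) and SPG (Wang et al., 2025) use evidence bounds in its place. These methods learn from finished actions and reuse the pretraining loss. The theoretical question is when their updates can be trusted.

Jiang et al. (2026) answer this question in terms of tightness. They describe a *double drift*: training opens a gap between the ELBO and the log-likelihood, and the gap then biases the gradient. Their method, DiPOD, closes the gap by repeated self-distillation. Its guarantee assumes a distillation oracle and a tight representation of every policy encountered, and it concludes approximate stationarity. This leaves open whether the ELBO can guide a policy to a global optimum without being close to the likelihood. The loose case matters in practice: in one diffusion language model, the log-probability of a fixed text varies by about half a nat per token across decoding orders (Yao, 2026).

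> **The ELBO can drive global policy optimization without approximating the likelihood.** If the denoiser's parameters can move along the value function of its own sampler, then the advantage is exactly linear in the gradient of that sampler's ELBO, at any variational gap.

**Why a loose bound suffices.** The global analysis of the natural policy gradient (Agarwal et al., 2021) uses two properties of $\log\pi_\theta$, besides smoothness. Its gradient can represent the advantage, and its average under a comparator policy is bounded above. Any lower bound on $\log\pi_\theta$ has the second property. We show that the ELBO also has the first, for a reason unrelated to tightness. One can therefore raise the ELBO of each action at a rate equal to its advantage. The ELBO of the optimal policy's actions then grows in proportion to the current suboptimality. It cannot grow forever, so the cumulative suboptimality is bounded.

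We make three contributions:

- We prove an **advantage–ELBO identity** for diffusion samplers with a fixed order rule, and for smooth ODE and SDE flow samplers. In finite models that represent the value function, it implies that the FPO and DiPOD gradients are ascent directions in the sampler's Fisher metric at any gap, unless the advantage vanishes (Section 3.1).
- We prove **global convergence without self-distillation**. For tabular masked diffusion with exact expectations, no further assumption is needed (Section 3.2). For general parameterizations, we give a single-loop algorithm with polynomial sample complexity under Assumptions A.1–A.4, up to the approximation error (Section 3.3).
- We give two **separating examples**. In the first, our method is exponentially faster than regularized DiPOD, and the exact-likelihood natural gradient fails. In the second, it converges in polynomial time although no model in the class is close to tight (Section 4).

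### 1.1 Related Work

**RL with diffusion policies.** Treating denoising as an MDP gives exact gradients, but attaches each reward to the path that generated it (Black et al., 2023). Recent work on variational methods studies or reduces their deviation from the likelihood (Jiang et al., 2026; Han et al., 2026; Ayed et al., 2026). Jiao et al. (2026) give a finite-sample analysis of a diffusion actor–critic built on exponentially tilted targets.

The closest algorithm is RSPO (Yu et al., 2026), which fits centered ELBO differences to advantages, much as REBEL (Gao et al., 2024) does with exact likelihoods. The analysis of RSPO is local and does not claim global convergence. To our knowledge, ours is the first finite-sample global guarantee for an ELBO-based policy-gradient method that allows the bound to remain loose. Our representation assumption differs from DiPOD's realizability assumption, and we do not claim that it follows from it.

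**Natural policy gradients.** Compatible function approximation is due to Sutton et al. (1999) and Kakade (2001). We adapt the regret lemma, transfer error and relative condition number of Agarwal et al. (2021). Our single loop combines incremental natural actor–critic (Bhatnagar et al., 2009), double sampling (Baird, 1995) and the tracking argument of Zinkevich (2003).

Telescoping advantages along a trajectory underlies the episodic natural actor–critic (Peters and Schaal, 2008). Training on paths sampled backward from an outcome is familiar from GFlowNets (Malkin et al., 2022). Our observation is that telescoping along the forward noising process produces exactly the ELBO gradient, for each action separately, and that the ELBO can then serve as the potential function.

**Geometry of the ELBO.** Ay et al. (2025) show that the gap does not affect natural-gradient learning of the visible distribution in unconstrained and "cylindrical" models. Proposition 3.3 is in that spirit, but it does not rest on an equivalence between the ELBO and the evidence. In Section 4.1, our identity holds for the ELBO and fails for the evidence.

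## 2 Preliminaries

**Policy optimization.** We consider an MDP with states $o$, actions $a$, rewards in $[0,1]$ and discount $\gamma\in[0,1)$. Put $H=1/(1-\gamma)$. Prompt-and-response training is the case $\gamma=0$.

A policy $\pi$ has return $J(\pi)$, action values $Q^\pi\in[0,H]$, advantage $A^\pi$, and normalized discounted state–action occupancy $\rho^\pi$. A subscript $\theta$ refers to $\pi_\theta$. The performance difference lemma (Kakade and Langford, 2002) states that, for any two policies,

$$
J(\nu)-J(\pi)=H\,\mathbb E_{\rho^\nu}[A^\pi(o,a)].\tag{1}
$$

**Samplers and variational bounds.** Given $o$, a *chain policy* runs a Markov chain $z_0,\dots,z_N$ from a fixed $z_0$ and reads the action from $z_N$. Each state records its step index. Steps $k\in\mathcal L$ are *learned*: they use a density $p_\theta(z_{k+1}\mid z_k,o)$ that is positive on a fixed set of allowed moves. The remaining steps are *fixed*, with kernels independent of $\theta$. Write $n=|\mathcal L|$.

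**Definition 2.1 (Matched bridge).** A *matched bridge* $q(\cdot\mid o,a)$ is a $\theta$-independent law on allowed paths from $z_0$ to the action $a$ such that, at each fixed step, the conditional law of the next state given the past is the sampler's kernel.

The corresponding evidence bound is

$$
\mathrm{ELBO}_\theta(a\mid o)=\mathbb E_q\sum_{k\in\mathcal L}\log p_\theta(z_{k+1}\mid z_k,o)+c(o,a),
$$

where $c$ does not depend on $\theta$. Its gap is $\mathcal D_\theta=\log\pi_\theta-\mathrm{ELBO}_\theta\ge0$.

Masked diffusion alternates a fixed step, which selects a masked position, with a learned step, which draws its token. The bridge runs the same order rule and copies the tokens from $a$. The uniform rule gives the usual masked-diffusion ELBO (Hoogeboom et al., 2022). Blockwise random orders and orders chosen by a frozen network are also covered. The model is *tabular* if it has one free logit for each observation, partial sequence, masked position and token.

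**Flow policies.** For a velocity field $v_\theta$, let $\xi\sim\mathcal N(0,I)$ and $Y_s=sa+(1-s)\xi$. The surrogate is the negative flow-matching loss

$$
\ell_\theta(a\mid o)=-\tfrac12\,\mathbb E\int_0^1\|a-\xi-v_\theta(s,Y_s,o)\|^2\,ds .
$$

For a continuous $g:[0,1]\to[0,\infty)$, the sampler returns $Z_1$, where

$$
dZ_s=\big[v_\theta+g_s(s\,v_\theta-Z_s)\big]\,ds+\sqrt{2(1-s)g_s}\,dB_s,\qquad Z_0\sim\mathcal N(0,I).\tag{2}
$$

The choice $g=0$ is the usual ODE sampler.

**Common notation.** For chain policies, set $\ell_\theta=\mathrm{ELBO}_\theta$. In both cases, call $\psi_\theta=\nabla_\theta\ell_\theta\in\mathbb R^d$ the *ELBO score*.

Fix a comparator $\pi^*$ with occupancy $\rho^*$. It need not belong to the model class. Define

$$
\Phi(\theta)=\mathbb E_{\rho^*}[\ell_\theta(a\mid o)],\qquad K\ \ge\ \sup_\theta\Phi(\theta)-\Phi(\theta_0).
$$

We assume that $\nabla_\theta$ commutes with the expectations defining $\ell_\theta$ and $\Phi$, as it does in finite models. For finite chain policies, $\Phi(\theta)\le\mathbb E_{\rho^*}\log\pi_\theta\le\mathbb E_{\rho^*}\log\pi^*$. We may therefore take

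$$
K=\mathbb E_{o\sim\rho^*}\mathrm{KL}\big(\pi^*(\cdot\mid o)\,\|\,\pi_{\theta_0}(\cdot\mid o)\big)+\mathbb E_{\rho^*}[\mathcal D_{\theta_0}].\tag{3}
$$

For flows, we may take $K=-\Phi(\theta_0)$.

## 3 Method

We first show that the ELBO score can represent the advantage. We then derive an idealized algorithm and its stochastic implementation. Deferred proofs are in Appendix A.

### 3.1 The Advantage–ELBO Identity

Fix $\theta$ and $o$. Let $U(z)$ be the expectation of $Q_\theta(o,a)$ when the sampler is continued from $z$.

**Lemma 3.1 (Advantage–ELBO identity).** For every chain policy with a matched bridge, every $(o,a)$ and every $u\in\mathbb R^d$,

$$
A_\theta(o,a)-\langle u,\psi_\theta(o,a)\rangle
=\mathbb E_{q(\cdot\mid o,a)}\sum_{k\in\mathcal L}\Big[U(z_{k+1})-U(z_k)-\langle u,\nabla_\theta\log p_\theta(z_{k+1}\mid z_k,o)\rangle\Big].\tag{4}
$$

*Proof.* On a path ending at $a$, we have $U(z_N)=Q_\theta(o,a)$, and $U(z_0)$ is the value of $o$. The increments of $U$ therefore sum to $A_\theta(o,a)$.

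At a fixed step, $U(z_k)$ is the average of $U(z_{k+1})$ under the sampler's kernel. The bridge uses that same kernel, so this increment has mean zero under $q$. Only the learned steps remain. Subtracting $\langle u,\psi_\theta\rangle$ gives (4). ∎

We say that $u$ *represents the value* at $\theta$ if the bracket in (4) vanishes for every $o$ and every learned move. In that case

$$
A_\theta(o,a)=\langle u,\nabla_\theta\mathrm{ELBO}_\theta(a\mid o)\rangle\qquad\text{for all }(o,a).\tag{5}
$$

A tabular model always has such a vector in $[0,H]^d$. Assign the coordinate $U(z')$ to the logit of the move $z\to z'$. The directional derivative of $\log p_\theta(z'\mid z)$ is then

$$
U(z')-\sum_{z''}p_\theta(z''\mid z)U(z'')=U(z')-U(z).
$$

For a general network, the brackets in (4) are the compatible-approximation errors of the denoising MDP, evaluated along the bridge. By Cauchy–Schwarz, the squared error in (5) is at most $n$ times the expected sum of their squares. No term involving the gap is added.

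The exact score $\nabla\log\pi_\theta$ need not satisfy (5) with this $u$. It averages over the posterior on paths, which in general changes the law of the decoding order and so is not a matched bridge.

For flows, the role of $u$ is played by the spatial gradient of the value.

**Lemma 3.2 (Flow policies).** Let $U(s,z)$ be the expectation of $Q_\theta(o,Z_1)$ under (2) given $Z_s=z$. Suppose that $U$ is $C^{1,2}$ up to $s=1$ and solves the backward equation of (2). Suppose also that $v_\theta$ and the derivatives of $U$ grow at most polynomially in $z$, uniformly in $s$. Then

$$
A_\theta(o,a)-\langle u,\psi_\theta(o,a)\rangle
=\mathbb E\int_0^1\big\langle(1+sg_s)\nabla_zU-(\partial_\theta v_\theta)u,\ a-\xi-v_\theta\big\rangle\,ds,
$$

where all fields are evaluated at $(s,Y_s)$.

The identity already changes how the second drift should be understood. Define the DiPOD gradient and the Fisher matrix of the sampler's paths by

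$$
g_\beta=\mathbb E_{\rho_\theta}[(A_\theta+\beta)\psi_\theta],\qquad
F=\mathbb E\sum_{k\in\mathcal L}s_ks_k^\top,\qquad s_k=\nabla_\theta\log p_\theta(z_{k+1}\mid z_k,o).
$$

The expectation in $F$ is over $o\sim\rho_\theta$ and a path drawn by the sampler. FPO is the case $\beta=0$.

**Proposition 3.3 (Improvement at any gap).** Consider a finite MDP and a finite chain policy with a matched bridge. If $u$ represents the value at $\theta$, then for every $\beta\in\mathbb R$ and every policy $\nu$,

$$
\langle\nabla J(\theta),F^{+}g_\beta\rangle=H\,\mathbb E_{\rho_\theta}[A_\theta^2],
\qquad
J(\nu)-J(\theta)=H\,\big\langle u,\mathbb E_{\rho^\nu}\psi_\theta\big\rangle .
$$

By the first equation, the preconditioned proxy gradient improves the return at a rate that involves neither the gap nor $\beta$. By the second, a student that represents its value and is stationary for ELBO distillation has exactly its teacher's return. It need not be tight or reproduce the teacher's distribution.

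### 3.2 Global Convergence without Self-Distillation

Equation (5) suggests regressing the advantage on the ELBO score. We call the resulting method Natural ELBO Policy Optimization (NEPO).

**Algorithm 1: NEPO (Exact)**

Input: initial parameter $\theta_0$, step size $\eta>0$, compact set $\mathcal U\subset\mathbb R^d$.

For $t=0,\dots,T-1$:

1. Choose any $u_t\in\arg\min_{u\in\mathcal U}\mathbb E_{\rho_{\theta_t}}\big[(A_{\theta_t}-\langle u,\psi_{\theta_t}\rangle)^2\big]$.
2. Set $\theta_{t+1}=\theta_t+\eta u_t$.

The regression sees only finished actions, so it generally does not identify $U$. Different solutions can move the policy in different directions. The next theorem holds for all of them.

**Theorem 3.4 (Tabular masked diffusion).** Consider a finite MDP and a tabular masked diffusion policy on $n$ tokens with a fixed order rule. Let $\pi^*$ be optimal and let $K$ be as in (3). From every $\theta_0$, Algorithm 1 with $\mathcal U=[0,H]^d$ satisfies

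$$
J(\pi^*)-\frac1T\sum_{t<T}J(\theta_t)\le H\Big(\frac K{\eta T}+\frac{n\eta H^2}8\Big).
$$

The best choice of $\eta$ gives the bound $H^2\sqrt{nK/(2T)}$.

This bears on the question, raised by Jiang et al. (2026), of how to schedule self-distillation. For this update none is required. One exact distillation before training removes the second term of (3), after which no gap appears in the bound.

**Changing decoders.** An order rule based on the current model's confidence changes during training, so it is not covered above. In the tabular case, a different preconditioner handles it.

A *sequential decoder* selects one masked position at a time, by any randomized rule depending on the model and the decoding history. It then draws that position's token from the denoiser. In round $t$, an adversary sees the denoiser $p_t$ and chooses such a decoder, which defines the policy $\pi_t$. We update

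$$
w_t=\pi_t\Big(1+\frac{A^{\pi_t}}\beta\Big),\qquad
p_{t+1}(v\mid o,z,i)=(1-\alpha)\,p_t(v\mid o,z,i)+\alpha\,w_t(a_i=v\mid o,z).\tag{6}
$$

Here conditioning on $z$ means that $a$ agrees with the tokens revealed in $z$.

This is a natural-gradient step on DiPOD's regularized objective. At each $(o,z,i)$, that objective is a nonnegative multiple of $\sum_v w_t(a_i=v\mid o,z)\log p(v)$. The Fisher–Rao gradient of this sum is $w_t(a_i=\cdot\mid o,z)-p$. For $\alpha=1$, the update is a form of exact reward-weighted regression (see Štrupl et al., 2022). For $\alpha<1$, the iterates need not be tight.

**Theorem 3.5 (Arbitrary sequential decoders).** Consider a finite MDP, a strictly positive table $p_0$, and parameters $\alpha\in(0,1]$ and $\beta\ge2H$. Let $m_0(a\mid o)$ be the smallest probability that $p_0$ assigns to $a$ over all reveal orders, and put $\bar K=\mathbb E_{\rho^*}\log(\pi^*/m_0)$. For every sequence of sequential decoders, update (6) satisfies

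$$
J(\pi^*)-\frac1T\sum_{t<T}J(\pi_t)\le H\Big(\frac{\beta\bar K}{\alpha T}+\frac{H^2}\beta\Big).
$$

If $\alpha T\ge4\bar K>0$, the best choice of $\beta$ gives the bound $2H^2\sqrt{\bar K/(\alpha T)}$.

### 3.3 A Single-Loop Implementation

The regression in Algorithm 1 need not be solved. One stochastic step per policy update suffices.

**Algorithm 2: NEPO (Single Loop)**

Input: $\theta_0$, step sizes $\eta,\alpha>0$, radius $W$. Set $u_0=0$.

For $t=0,\dots,T-1$:

1. Draw $(o,a)\sim\mu_t$ and an estimate $\hat A$ of $A_{\theta_t}(o,a)$.
2. Noise $a$ twice, independently, to obtain estimates $\hat\psi,\hat\psi'$ of $\psi_{\theta_t}(o,a)$.
3. With $\Pi_W$ the projection onto the Euclidean ball of radius $W$, set

$$
u_{t+1}=\Pi_W\Big(u_t+\alpha\big(\hat A-\langle u_t,\hat\psi'\rangle\big)\hat\psi\Big),\qquad\theta_{t+1}=\theta_t+\eta u_t .
$$

The vector $u_t$ acts as a momentum buffer. Its increment is the DiPOD gradient with the constant $\beta$ replaced by the sample-dependent coefficient $-\langle u_t,\hat\psi'\rangle$.

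The distribution $\mu_t$ may be on-policy, or it may come from the pretrained model or another decoder. No importance weights are used. The advantage must be that of the current policy under the matched sampler.

**Theorem 3.6 (Main result, informal).** Suppose that $\Phi$ is smooth, the estimates are unbiased with bounded second moments, and $\mu_t$ covers the comparator's mean ELBO score with coefficient $\kappa$. Suppose that (5) holds up to error $\delta$ for a bounded vector depending Lipschitz-continuously on $\theta$. Then, with suitable step sizes, Algorithm 2 satisfies

$$
J(\pi^*)-\frac1T\sum_{t<T}\mathbb EJ(\theta_t)\le O(T^{-1/5})+H(1+\sqrt\kappa)\,\delta .
$$

The hidden constant is polynomial in $H$, $K$ and the constants of these assumptions. Nothing is assumed about the gap after initialization.

The formal statement is Theorem A.6.

## 4 Examples

Both examples have a single prompt and $\gamma=0$. Proofs are in Appendix B.

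### 4.1 Two-Token Post-training

We use a restricted version of the two-token model studied by Wang et al. (2025) and Jiang et al. (2026). A uniformly random position $i\in\{1,2\}$ is revealed first. It receives the token A with probability $p_i=1/(1+e^{-y_i})$, and B otherwise. The other position copies it. Set

$$
y_1=\theta_1,\qquad y_2=\theta_2-2\theta_1,\qquad r(\mathrm{AA})=1,\qquad r(\mathrm{BB})=0 .
$$

Then $J=(p_1+p_2)/2$. Training starts at $\theta=(0,-M)$ with $M\ge3$. The initial return exceeds $1/4$, and the initial gap at AA is $M/2+O(1)$.

**Proposition 4.1.** In this model:

1. For every piecewise continuous schedule $\beta_t\ge0$, the regularized DiPOD flow $\dot\theta=g_{\beta_t}$ satisfies
$$
\frac1T\int_0^TJ\,dt\le\frac{4\log(1+T/2)}T\qquad\text{for all }0<T\le2\big(e^{3M/40}-1\big).
$$
2. Exact policy-gradient ascent satisfies $J\le(1+e^{-M})/2$ forever, for any nonnegative step sizes. So does the damped or pseudoinverse natural gradient based on the exact likelihood $\pi_\theta(a)$.
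3. Algorithm 1, with $\mathcal U$ the ball of radius $\sqrt{10}$ and a suitable $\eta$, has average return at least $1-\sqrt{10(M+2)/T}$. Algorithm 2, with $\mu_t$ the initial policy and suitable parameters, has expected average return at least $1-O\big(\sqrt{M/T}+T^{-1/4}\big)$.

Part 1 concerns DiPOD's practical update, not its version with an exact distillation oracle. Parts 2 and 3 show that removing the ELBO's bias can turn a convergent natural-gradient method into one that fails.

### 4.2 A Class with No Tight Model

Let $n$ be even. Each token is a pair $(c,y)\in\mathbb Z_m\times\{0,1\}$, consisting of a number and a style bit. The reward is $f(\sum_ic_i)$ for an arbitrary $f:\mathbb Z_m\to[0,1]$.

Positions are revealed in uniformly random order. At step $k$, if the revealed numbers sum to $s$, the denoiser is

$$
p_\theta(c,y)=\operatorname{softmax}(\theta_{k,s})_c\;b_k(y).
$$

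The style factor is frozen. For some $\zeta\in(0,1/2)$, it has $b_k(1)=\zeta$ for odd $k$ and $b_k(1)=1-\zeta$ for even $k$. The class has $nm^2$ parameters and $(2m)^n$ actions.

**Proposition 4.2.** Every model in this class has

$$
\mathbb E_{\pi_\theta}\mathcal D_\theta\ge\frac n2\log\frac1{4\zeta(1-\zeta)} .
$$

Nevertheless, Algorithm 2 with uniform $\mu_t$ and suitable parameters has expected average suboptimality at most $\varepsilon$ after $\mathrm{poly}(n,m,\|\theta_0\|_\infty,1/\varepsilon)$ iterations, independently of $\zeta$.

The assumptions of the main theorem therefore do not implicitly bound the gap. They hold here with $\delta=0$, while DiPOD's realizability assumption fails at every parameter.

## 5 Conclusion

When the denoiser can represent its sampler's value function, the ELBO score is an exact compatible feature at any variational gap. This gives global guarantees for preconditioned ELBO updates without restoring tightness.

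Several limits remain. The guarantees concern average return, and we have not tested the algorithms empirically. For flows and for decoders that draw several tokens independently in one step, the approximation assumption is not automatic, even with unrestricted networks. For decoders that change with the parameters, we treat only tabular models with exact expectations. Extending that result to function approximation is a natural next step.

## A Theoretical Analysis of NEPO

### A.1 Setup and Assumptions

Write $A_t=A_{\theta_t}$ and $\psi_t=\psi_{\theta_t}$. The distribution $\mu_t$ may depend on the history before iteration $t$. The following assumptions are used only for Algorithm 2. They must hold almost surely at every iteration.

**Assumption A.1 (Smoothness).** The gradient of $\Phi$ is $L$-Lipschitz, and $K<\infty$.

**Assumption A.2 (Estimates).** Given the history and $(o,a)$, the estimates $\hat A,\hat\psi,\hat\psi'$ are independent and unbiased. Their conditional second moments satisfy $\mathbb E\hat A^2\le B^2$ and $\mathbb E\|\hat\psi\|^2,\mathbb E\|\hat\psi'\|^2\le G^2$.

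For $\gamma=0$, one can take $\hat A=r(o,a)-r(o,a')$ with a fresh $a'\sim\pi_{\theta_t}(\cdot\mid o)$, which gives $B=1$.

**Assumption A.3 (Compatible approximation).** There is a $\Lambda$-Lipschitz map $u^\circ$ with $\|u^\circ(\theta)\|\le W$ whose residual $e_t=A_t-\langle u^\circ(\theta_t),\psi_t\rangle$ satisfies

$$
\mathbb E_{\mu_t}e_t^2\le\delta^2,\qquad \mathbb E_{\rho^*}e_t\le\delta .
$$

Lemmas 3.1 and 3.2 express $e_t$ through the error in representing the sampler's value.

**Assumption A.4 (Feature coverage).** For every $x\in\mathbb R^d$,

$$
\big(\mathbb E_{\rho^*}\langle x,\psi_t\rangle\big)^2\le\kappa\,\mathbb E_{\mu_t}\langle x,\psi_t\rangle^2 .
$$

By Jensen's inequality, the density bound $\rho^*\le\kappa\mu_t$ is sufficient.

### A.2 Proofs of the Identities

*Proof of Lemma 3.2.* The backward equation of (2) is

$$
\partial_sU=-\langle v_\theta+g_s(sv_\theta-z),\nabla U\rangle-(1-s)g_s\Delta U .
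$$

Gaussian integration by parts gives $(1-s)\,\mathbb E\Delta U(s,Y_s)=\mathbb E\langle\xi,\nabla U(s,Y_s)\rangle$. Since $\dot Y_s=a-\xi$ and $Y_s-\xi=s(a-\xi)$,

$$
\begin{aligned}
\frac d{ds}\mathbb EU(s,Y_s)
&=\mathbb E\big\langle\nabla U,\ a-\xi-v_\theta-g_s(sv_\theta-Y_s+\xi)\big\rangle\\
&=(1+sg_s)\,\mathbb E\langle\nabla U,\ a-\xi-v_\theta\rangle .
\end{aligned}
$$

The growth conditions justify both the differentiation and the integration by parts. The integral of the left side over $[0,1]$ is $Q_\theta(o,a)-\mathbb EU(0,\xi)=A_\theta(o,a)$. It remains to subtract

$$
\langle u,\psi_\theta\rangle=\mathbb E\int_0^1\langle(\partial_\theta v_\theta)u,\ a-\xi-v_\theta\rangle\,ds .\qquad∎
$$

*Proof of Proposition 3.3.* The second equation follows by substituting (5) into (1).

For the first, the policy-gradient theorem gives $\nabla J=H\,\mathbb E[Q_\theta\sum_ks_k]$. By the Markov property and $\mathbb E[s_k\mid o,z_k]=0$,

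$$
\mathbb E[Q_\theta s_k]=\mathbb E\big[(U(z_{k+1})-U(z_k))\,s_k\big]=\mathbb E[s_ks_k^\top]\,u .
$$

Hence $\nabla J=HFu$.

Every bridge path has positive probability under the sampler. So $\psi_\theta(o,a)$ lies in the range of $F$ for $\rho_\theta$-almost every $(o,a)$, and so does $g_\beta$. Using (5) and $\mathbb E_{\rho_\theta}A_\theta=0$, we obtain

$$
\langle\nabla J,F^+g_\beta\rangle=H\langle u,g_\beta\rangle=H\,\mathbb E[(A_\theta+\beta)A_\theta]=H\,\mathbb E[A_\theta^2].\qquad∎
$$

### A.3 Performance Guarantees

**Lemma A.5 (Regret with the ELBO as potential).** Let $\theta_{t+1}=\theta_t+\eta u_t$, and suppose that

$$
\Phi(\theta_{t+1})\ge\Phi(\theta_t)+\eta\langle u_t,\nabla\Phi(\theta_t)\rangle-C\eta^2\qquad\text{for all }t<T.
$$

Then

$$
\frac1{HT}\sum_{t<T}\big(J(\pi^*)-J(\theta_t)\big)\le\frac K{\eta T}+C\eta+\frac1T\sum_{t<T}\mathbb E_{\rho^*}\big[A_t-\langle u_t,\psi_t\rangle\big].
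$$

*Proof.* By (1) and $\nabla\Phi(\theta_t)=\mathbb E_{\rho^*}\psi_t$,

$$
\frac{J(\pi^*)-J(\theta_t)}H=\langle u_t,\nabla\Phi(\theta_t)\rangle+\mathbb E_{\rho^*}\big[A_t-\langle u_t,\psi_t\rangle\big].
$$

The first term on the right is at most $(\Phi(\theta_{t+1})-\Phi(\theta_t))/\eta+C\eta$. Sum over $t$ and use $\Phi(\theta_T)-\Phi(\theta_0)\le K$. ∎

**Theorem A.6 (Global convergence with a loose ELBO).** Suppose Assumptions A.1–A.4 hold. Let $\Gamma=G(B+WG)$. For any $\tau>0$, run Algorithm 2 with

$$
\eta=\frac\tau T,\qquad\alpha=\frac W\Gamma\sqrt{\frac{1+4\Lambda\tau}T}.
$$

Then

$$
J(\pi^*)-\frac1T\sum_{t<T}\mathbb EJ(\theta_t)\le
H\left[\frac K\tau+\frac{LW^2\tau}{2T}+\sqrt{2\kappa W\Gamma}\,\Big(\frac{1+4\Lambda\tau}T\Big)^{1/4}+(1+\sqrt\kappa)\,\delta\right].
$$

The choice $\tau=T^{1/5}$ gives Theorem 3.6.

*Proof.* Put

$$
u_t^\circ=u^\circ(\theta_t),\qquad h_t=\langle u_t-u_t^\circ,\psi_t\rangle,\qquad R_t=\mathbb E_{\mu_t}h_t^2 .
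$$

Then $A_t-\langle u_t,\psi_t\rangle=e_t-h_t$. Let $\mathbb E_t$ denote expectation given the history before iteration $t$.

**Step 1: one update of the buffer.** Let $X_t=(\hat A-\langle u_t,\hat\psi'\rangle)\hat\psi$. By conditional independence and Minkowski's inequality, $\mathbb E_t\|X_t\|^2\le\Gamma^2$. By independence and unbiasedness,

$$
2\,\mathbb E_t\langle X_t,u_t-u_t^\circ\rangle=2\,\mathbb E_{\mu_t}[(e_t-h_t)h_t]\le\delta^2-R_t .
$$

Projection onto the ball does not increase the distance to $u_t^\circ$. Therefore

$$
\mathbb E_t\|u_{t+1}-u_t^\circ\|^2\le\|u_t-u_t^\circ\|^2+\alpha(\delta^2-R_t)+\alpha^2\Gamma^2 .
$$

**Step 2: tracking the moving target.** We have $\|u_{t+1}^\circ-u_t^\circ\|\le\Lambda\eta W$. All the vectors involved lie in a ball of diameter $2W$, so

$$
\|u_{t+1}-u_{t+1}^\circ\|^2\le\|u_{t+1}-u_t^\circ\|^2+4\Lambda\eta W^2 .
$$

Combine this with Step 1, sum over $t$, and use $\|u_0-u_0^\circ\|\le W$. This gives

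$$
\frac1T\sum_{t<T}\mathbb ER_t\le\delta^2+\frac{W^2(1+4\Lambda\tau)}{\alpha T}+\alpha\Gamma^2
=\delta^2+2W\Gamma\sqrt{\frac{1+4\Lambda\tau}T}.\tag{7}
$$

**Step 3: transfer to the comparator.** Assumptions A.3 and A.4 give $\mathbb E_{\rho^*}[e_t-h_t]\le\delta+\sqrt{\kappa R_t}$. By Jensen's inequality and (7), the expected average of this quantity over $t$ is at most

$$
(1+\sqrt\kappa)\,\delta+\sqrt{2\kappa W\Gamma}\,\Big(\frac{1+4\Lambda\tau}T\Big)^{1/4}.
$$

By Assumption A.1, Lemma A.5 applies on every sample path with $C=LW^2/2$. Taking expectations completes the proof. ∎

*Proof of Theorem 3.4.* By (5) and the tabular construction that follows it, the regression has minimum value zero on $[0,H]^d$. Since $\pi_{\theta_t}$ has full support, $\rho^*$ is absolutely continuous with respect to $\rho_{\theta_t}$. Every minimizer therefore has zero residual under $\rho^*$.

For a softmax distribution $p$ and a vector $u$ with entries in $[0,H]$, Hoeffding's lemma gives

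$$
\log p_{\theta+\eta u}(v)-\log p_\theta(v)=\eta u_v-\log\mathbb E_pe^{\eta u}\ge\eta(u_v-\mathbb E_pu)-\frac{\eta^2H^2}8 .
$$

Sum this over the $n$ learned steps and average over the bridge and $\rho^*$. This verifies the hypothesis of Lemma A.5 with $C=nH^2/8$. ∎

*Proof of Theorem 3.5.* Fix $o$. Let $\pi_t^\sigma(a)$ be the product of the conditionals $p_t$ along the order $\sigma$, and let $m_t(a)=\min_\sigma\pi_t^\sigma(a)$.

Running the decoder of round $t$ with its tokens forced to agree with $a$ defines a probability distribution $q_t(\cdot\mid a)$ on orders. We have

$$
\pi_t(a)=\sum_\sigma q_t(\sigma\mid a)\,\pi_t^\sigma(a)\ge m_t(a).
$$

The advantage has mean zero under $\pi_t$, and $|A^{\pi_t}|/\beta\le1/2$. So $w_t$ is a strictly positive probability distribution, and its conditionals multiply to $w_t(a)$ along every order. Applying the weighted AM–GM inequality to each factor in (6) gives

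$$
\pi_{t+1}^\sigma(a)\ge\pi_t^\sigma(a)^{1-\alpha}\,w_t(a)^\alpha\ge m_t(a)\Big(1+\frac{A^{\pi_t}(o,a)}\beta\Big)^\alpha .
$$

Minimize over $\sigma$, and use $\log(1+x)\ge x-x^2$ for $x\ge-1/2$:

$$
\log m_{t+1}-\log m_t\ge\alpha\Big(\frac{A^{\pi_t}}\beta-\frac{H^2}{\beta^2}\Big).
$$

Since $m_T$ has total mass at most one, $\mathbb E_{\rho^*}\log m_T\le\mathbb E_{\rho^*}\log\pi^*$. Averaging under $\rho^*$ and summing over $t$ therefore bounds the left side by $\bar K$. Equation (1) gives the claim. ∎

## B Additional Details for the Examples

### B.1 Proof of Proposition 4.1

Write $v=J(1-J)$ and $D=(p_1-p_2)/2$.

**Part 1.** The derivative of the ELBO with respect to $y_i$ is $(1-p_i)/2$ at AA and $-p_i/2$ at BB. The DiPOD gradient with respect to $y$ is therefore $\frac12(v-\beta D,\ v+\beta D)$. By the chain rule, the flow in $\theta$ induces

$$
\dot y_1=-\tfrac12(v+3\beta D),\qquad\dot y_2=\tfrac12(3v+7\beta D).
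$$

Let $I(t)=\int_0^tv$ and $x=y_1-y_2$. Then

$$
7y_1+3y_2=I-3M,\qquad\dot x=-2v-5\beta D,\qquad x(0)=M .
$$

The sign of $D$ is the sign of $x$, and $\dot x<0$ when $x=0$. So $x$ crosses zero at most once. Before the crossing, $0\le x\le M-2I$. After it, $-2I\le x\le0$.

As long as $I\le3M/20$, we therefore have $-2I\le x\le M-2I$, and hence

$$
10y_1=I-3M+3x\le-5I,\qquad10y_2=I-3M-7x\le15I-3M\le-5I .
$$

It follows that $J\le\min\{1/2,\,e^{-I/2}\}$. Thus $\dot I\le e^{-I/2}$, which integrates to $I(t)\le2\log(1+t/2)$.

In particular, $I$ cannot reach $3M/20$ before time $2(e^{3M/40}-1)$. Up to that time $J\le2v$, so $\int_0^TJ\le2I(T)\le4\log(1+T/2)$.

**Part 2.** Let $\epsilon_i=p_i(1-p_i)$. A step along $\nabla J$ changes $(y_1,\ y_1+y_2)$ by a nonnegative multiple of $(\epsilon_1-2\epsilon_2,\ 3\epsilon_2-\epsilon_1)$.

Consider the region $\{y_1\ge0,\ y_1+y_2\le-M\}$, which contains the initial point. In this region $\epsilon_1\ge e^{-y_1}/4$ and $\epsilon_2\le e^{y_2}$, so

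$$
\epsilon_2/\epsilon_1\le4e^{-M}<1/3 .
$$

The region is therefore invariant for all step sizes. Inside it $y_2\le-M$, so $J\le(1+e^{-M})/2$.

The two exact scores are $\nabla J/J$ and $-\nabla J/(1-J)$. Their Fisher matrix is $\nabla J\,\nabla J^\top/v$. Hence the damped and pseudoinverse natural gradients are also positive multiples of $\nabla J$.

**Part 3.** The vector $u^\circ=(1,3)$ raises both logits at unit rate. Hence

$$
\langle u^\circ,\psi(\mathrm{AA})\rangle=1-J,\qquad\langle u^\circ,\psi(\mathrm{BB})\rangle=-J,
$$

so (5) holds at every $\theta$. In contrast, $\langle u^\circ,\nabla\log\pi_\theta(\mathrm{AA})\rangle=1-J-D^2/J$.

Take $\pi^*$ concentrated on AA. We may use $W=\sqrt{10}$, $L=1$, $K=M/2+1$ and $\delta=\Lambda=0$.

Algorithm 1 has zero residual at both actions. Lemma A.5 with $C=5$ and the best $\eta$ bounds its average suboptimality by $2\sqrt{5K/T}=\sqrt{10(M+2)/T}$.

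For Algorithm 2, estimate $\psi$ from one random first position. Then $G=\sqrt5$ and $B=1$. The initial policy gives AA probability at least $1/4$, so $\kappa=4$. Theorem A.6 with $\tau=\sqrt{KT}$ gives the stated rate. ∎

### B.2 Proof of Proposition 4.2

**The gap.** Let $P$ be the sampler's joint law of the order $\sigma$ and the action, and let $\lambda$ be the uniform law on orders. Then

$$
\mathbb E_{\pi_\theta}\mathcal D_\theta=\mathrm{KL}(\lambda\otimes\pi_\theta\,\|\,P).
$$

Discard the numbers and keep the order and the style bits $y$. Their joint law is $P(\sigma,y)=\lambda(\sigma)\prod_kb_k(y_{\sigma_k})$. By data processing, the gap is at least

$$
-\mathrm{Ent}(y)-\mathbb E_{\lambda\otimes\pi_\theta}\sum_k\log b_k(y_{\sigma_k}),
$$

where $\mathrm{Ent}(y)\le n\log2$ is the entropy of the style bits.

Under $\lambda$, each position is revealed at an odd step with probability $1/2$. The expected sum is therefore $\frac n2\log(\zeta(1-\zeta))$. This proves the lower bound.

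**Convergence.** After $k$ tokens, the sampler's value depends only on $k$ and the current sum. Write it as $U_k(s)$. Set $u^\circ_{k,s,c}=U_k(s+c)\in[0,1]$. Then

$$
\langle u^\circ,\nabla\log p_\theta(c,y)\rangle=U_k(s+c)-U_{k-1}(s).
$$

So $u^\circ$ represents the value at every $\theta$. This gives $\delta=0$ and $W=\sqrt d$, where $d=nm^2$. The remaining constants are as follows.

- **Lipschitz constant.** A path's score has at most $n$ disjoint nonzero blocks, each of norm at most $\sqrt2$. Each $U_k(s)$ is therefore $\sqrt{2n}$-Lipschitz in $\theta$, and we may take $\Lambda=\sqrt{2nd}$.
- **Smoothness.** The Hessian of $\Phi$ is block diagonal. Each block is minus a probability times a softmax covariance matrix, so we may take $L=1$.
- **Estimates.** Sampling one step of the bridge and multiplying its score by $n$ gives $G=\sqrt2\,n$. As before, $B=1$.
- **Coverage.** Let $\pi^*$ be uniform on the actions whose sum is a fixed maximizer of $f$. Its density with respect to the uniform distribution is at most $m$, so $\kappa=m$.
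- **Initial distance.** The part of $\Phi$ that depends on $\theta$ is nonpositive. At $\theta_0$ it is at least $-n(2\|\theta_0\|_\infty+\log m)$. So we may take $K=n(2\|\theta_0\|_\infty+\log m)$.

All these constants are polynomial in $n$, $m$ and $\|\theta_0\|_\infty$, and none depends on $\zeta$. Theorem A.6 completes the proof. ∎
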